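\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Understanding Weighted Margin Maximization with a Single Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Margin Maximization with a Single Inequality}
\institute{}
\maketitle

\begin{abstract}
Training samples are often weighted according to their difficulty. A theorem of Zhou, Wu, Zhu, and Liang describes the effect of bounded weights on a homogeneous multi-class predictor trained with a weakly regularized cross-entropy loss. It has two parts. First, the normalized margin of a minimizer converges to the maximum margin. Second, an approximate minimizer attains a fixed fraction of that margin. Earlier proofs of such results treat the two parts by different arguments. This study obtains both from one elementary inequality, evaluated at two values of its parameter. The proof uses no outside result, and it also gives the optimal order of convergence. The other theorem of Zhou et al., a generalization bound, is shown to be false as printed, and a corrected bound is proved.
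\end{abstract}

\section{Introduction}
Sample weights change the training objective, but on separable data they leave the limiting margin unchanged. Zhou et al.~\cite[Theorem~1]{zhou} state this for homogeneous multi-class predictors. Part~(1) of their theorem concerns exact minimizers of the regularized risk, and part~(2) concerns points whose objective value is within a factor $\alpha\le2$ of the minimum. We take this as their main theorem and give it a simpler proof.

The existing arguments for statements of this kind compare the learned parameter with a rescaled max-margin solution. They fall into two groups, according to how the scale is chosen.
\begin{itemize}
\item Norm-based comparison. The competitor has the same norm as the minimizer, so the two penalties cancel. Rosset et al.~\cite{rosset} used this for linear predictors, and Wei et al.~\cite[Theorem~4.1]{wei} for homogeneous ones. The shortest version known to us is that of Nacson et al.~\cite[Lemma~3]{nacson}, for the exponential loss under a norm constraint. Combined with a proof that the norm diverges, this comparison yields part~(1).
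\item Value-based comparison. The scale is an explicit function of the regularization coefficient. The resulting bound on the optimal value is applied separately to the loss and to the penalty, and the quotient of the two estimates is then bounded. Wei et al.~\cite[Theorem~C.2]{wei} obtain the unweighted form of part~(2) in this way.
\end{itemize}

Xu et al.~\cite{xu} adapted the results of Wei et al. to weighted binary classification, with any constant below one in part~(2). The theorem of Zhou et al. is the weighted multi-class version. Its proof was placed in a supplementary file that we have not seen, so our comparison is with the arguments above.

There is a reason why two arguments are used. For an approximate minimizer, the penalty of the competitor is multiplied by $\alpha$, so equal norms no longer produce a cancellation. We cancel the \emph{losses} instead. The loss decays exponentially, so a competitor whose margin is larger by a fixed constant makes up for $\alpha$, the weights, the sample size, and the number of classes together. What remains is a direct bound on the norm in terms of the margin.

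Two related ideas have appeared before. Nacson et al.~\cite{nacson} describe constrained minimizers as points of least norm at a given loss. For linear predictors, Ji et al.~\cite{ji} enlarge a reference vector slightly so that its risk falls below that of a gradient descent iterate. The exponential bounds on the risk that we use are standard~\cite{wei,nacson}.

This study makes three contributions.
\begin{itemize}
\item We prove both parts of the margin theorem at once. The whole proof is Section~\ref{sec:main}, and it depends on no other result in this paper or elsewhere.
\item From the same inequality we read off an explicit regularization coefficient and a convergence rate of optimal order. The smallest weight is allowed to tend to zero.
\item We refute the printed form of the generalization bound~\cite[Theorem~2]{zhou}, and prove a corrected form with standard tools.
\end{itemize}

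\section{Preliminaries}
\subsection{Description of Symbols}
The training set is $\{(\bx_i,y_i)\}_{i=1}^n$, with labels in $\{1,\dots,C\}$ and $C\ge2$. The weights are $\bw\in[b,B]^n$, where $0<b\le B$. The logits are $f_j(\bt,\bx)$ for $\bt\in\mathbb{R}^d$. Fix any norm on $\mathbb{R}^d$ and any $r>0$. The weighted cross-entropy risk is
\begin{equation}
\cL(\bt)=\frac1n\sum_{i=1}^n w_i\log\Big(1+\sum_{j\ne y_i}e^{f_j(\bt,\bx_i)-f_{y_i}(\bt,\bx_i)}\Big),
\end{equation}
and the regularized risk is $\cL_\lambda(\bt)=\cL(\bt)+\lambda\|\bt\|^r$ for $\lambda>0$. The margin is
\begin{equation}
m(\bt)=\min_i\Big(f_{y_i}(\bt,\bx_i)-\max_{j\ne y_i}f_j(\bt,\bx_i)\Big).
\end{equation}
The normalized margin of $\bt\ne0$ is $\bar\gamma(\bt)=m(\bt/\|\bt\|)$, and the maximum margin is $\gamma^*=\max_{\|\bt\|\le1}m(\bt)$.

\subsection{Conditions and Definitions}
The margin theorem needs two conditions.
\begin{itemize}
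\item The logits are continuous in $\bt$ and homogeneous of some degree $a>0$: for $c>0$, $f_j(c\bt,\bx)=c^af_j(\bt,\bx)$.
\item The data are separable, that is, $\gamma^*>0$.
\end{itemize}
The smoothness and Lipschitz conditions of~\cite{zhou} are not needed. Separability is implicit in~\cite{zhou}, and explicit in the results that it extends~\cite{wei,xu}. The theorem is false without it (Section~\ref{sec:hyp}).

Homogeneity gives $m(0)=0$ and $\bar\gamma(\bt)=m(\bt)/\|\bt\|^a$. By continuity, $\gamma^*$ is attained at some $\bt^*$ in the unit ball, and the coercive function $\cL_\lambda$ has a minimizer. Let $\bt_\lambda$ be any minimizer, and put $\gamma_\lambda(\bw)=\bar\gamma(\bt_\lambda)$. We call $\bt$ an \emph{$\alpha$-approximate minimizer} if $\cL_\lambda(\bt)\le\alpha\cL_\lambda(\bt_\lambda)$. The minimum is positive, so necessarily $\alpha\ge1$.

\section{Role of Sample Weighting}
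This section states the results and explains them. Complete proofs follow in the supplementary material at the end of the paper.

\subsection{Effects on the Normalized Margin}
The following is Theorem~1 of Zhou et al.~\cite{zhou}, whose part~(2) is the case $c=1/10$.

\begin{theorem}\label{thm:main}
Under the two conditions above, the following hold for $\bw\in[b,B]^n$.

(1) $\gamma_\lambda(\bw)\to\gamma^*$ as $\lambda\to0$.

(2) For each $c\in(0,1)$ there is $\lambda_0>0$, depending only on $c,r,a,\gamma^*,n,b,B,C$, with the following property. If $\lambda\le\lambda_0$ and $\alpha\le2$, then every $\alpha$-approximate minimizer $\bt$ of $\cL_\lambda$ is nonzero and satisfies $\bar\gamma(\bt)\ge c\,\gamma^*/\alpha^{a/r}$.
\end{theorem}

The proof is in Section~\ref{sec:main}. Put $K=\log(4nBC/b)$, and suppose that $\bt$ has margin $u>0$. The multiple of $\bt^*$ with margin $u+K$ has at most half the risk of $\bt$. Approximate optimality then forces the penalty of $\bt$ to be at most $\alpha$ times the penalty of that competitor. This gives
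\begin{equation}\label{eq:ratio}
\gamma^*\ \ge\ \bar\gamma(\bt)\ \ge\ \frac{\gamma^*}{\alpha^{a/r}}\cdot\frac{u}{u+K},
\end{equation}
and both parts follow because $u\to\infty$ as $\lambda\to0$.

Zhou et al. write the coefficient as $\lambda(r,a,\gamma^*,\bw)$, with the number of classes fixed. This agrees with Theorem~\ref{thm:main}, since $\bw$ determines $n$ and one may take $b=\min_iw_i$ and $B=\max_iw_i$. If every class occurs in the training set, $C$ can be replaced by $n$ in the proof. Otherwise, some dependence on $C$ is unavoidable (Section~\ref{sec:hyp}).

The same comparison gives quantitative information.

\begin{proposition}\label{prop:rate}
(1) For $c=2/5$, and hence for $c=1/10$, one may take
\[
\lambda_0=\frac{b^2}{16n^2BC}\Big(\frac{\gamma^*}{2K}\Big)^{r/a}.
\]

(2) Let $\bw$ and $b$ depend on $\lambda$, with $B$ fixed. If $\log(B/b)=o(\log(1/\lambda))$ as $\lambda\to0$, then
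\[
0\le\gamma^*-\gamma_\lambda(\bw)\le(1+o(1))\frac{\gamma^*K}{\log(1/\lambda)}\longrightarrow0.
\]

(3) There is a linear problem in which the gap has exact order $1/\log(1/\lambda)$ for fixed unequal weights. In the same problem, convergence to $\gamma^*$ fails for $b=\lambda^\nu$, for every $\nu\in(0,1)$.
\end{proposition}

Thus the weights enter the rate bound only through $\log(B/b)$. They may decay more slowly than every power of $\lambda$ without changing the limiting margin, whereas polynomial decay can change it.

\subsection{Effects on Generalization}
The second theorem of~\cite{zhou} concerns labels $y\in\{-1,1\}$ and networks
\[
f(\bx)=\bW_q\,\phi(\bW_{q-1}\cdots\phi(\bW_1\bx)\cdots),\qquad q\ge2,
\]
where the element-wise activation $\phi$ is $1$-Lipschitz and positively homogeneous of degree one. Vector norms are now Euclidean, and $L=\sup_{\bx}\|\bx\|$.

Let $P_s$ and $P_t$ be the source and target distributions, with a common conditional law of the label. Let $\widetilde P_s$ have density $\widetilde p_s\propto w\,p_s$. Assume $P_t\ll\widetilde P_s$, and put
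\[
\rho=p_t/\widetilde p_s,\qquad D=\E_{\widetilde P_s}[\rho^2]=D_{\chi^2}(P_t\|\widetilde P_s)+1.
\]
The test error is $\hat\cL(f)=P_t(yf(\bx)\le0)$. For $\gamma>0$, define
\[
I=\frac1n\sum_{i=1}^n\rho(\bx_i)\mathbf{1}(y_if(\bx_i)<\gamma),\qquad
II=\frac{L\sqrt D}{\gamma\,q^{(q-1)/2}\sqrt n}.
\]
The assertion in~\cite{zhou} is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\hat\cL(f)\le I+II+\epsilon(\gamma,n,\delta),
\end{equation}
where $\epsilon(\gamma,n,\delta)=\sqrt{\log\log_2(4L/\gamma)/n}+\sqrt{\log(1/\delta)/n}$. This fails even for one fixed, normalized network with unit sample weights.

\begin{proposition}\label{prop:false}
For each $p\in(0,1/2)$ there is a two-point problem with $w\equiv1$ and $D=1/(4p(1-p))$, together with a fixed $\gamma$ and a fixed network with $\sum_k\|\bW_k\|_F^2=1$, that has the following property. For any $c_0\ge0$ and $0<c_1<(1-p)\sqrt{2D}$, there is $\delta\in(0,1)$ such that, for all large $n$,
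\[
\mathbb{P}\Big(\hat\cL(f)>I+\frac{c_0+c_1\sqrt{\log(1/\delta)}}{\sqrt n}\Big)>\delta.
\]
\end{proposition}

For $p=1/5$ we have $(1-p)\sqrt{2D}=\sqrt2$, so $c_1=1$ refutes Eq.~\eqref{eq:printed}. The formula for $D_{\chi^2}$ printed in~\cite{zhou} has the density ratio inverted. Using that formula changes only $c_0$, so the refutation is unaffected.

Letting $p\to0$ shows that the confidence term needs a factor of order $\sqrt D$. In addition, the samples must be drawn from the distribution in the denominator of $\rho$, since otherwise $I$ is biased (Section~\ref{sec:false}). The corrected statement is as follows.

\begin{theorem}\label{thm:gen}
Let the samples be i.i.d.\ from $\widetilde P_s$, and let $L,D<\infty$. Let $\mathcal F$ consist of the networks of any fixed widths with $\sum_k\|\bW_k\|_F^2\le1$, and let $\delta\in(0,1)$.

(1) For fixed $\gamma>0$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
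\[
\hat\cL(f)\le I+\sqrt{8\log2}\cdot II+\sqrt{\frac{2D\log(1/\delta)}{n}}.
\]

(2) With probability at least $1-\delta$, all $f\in\mathcal F$ and all $\gamma\in(0,2L]$ satisfy
\[
\hat\cL(f)\le I+5\cdot II+2\sqrt D\,\epsilon(\gamma,n,\delta/2).
\]
\end{theorem}

No upper bound on $\rho$ is required. By Proposition~\ref{prop:false}, the constant $2$ in the last term of part~(1) cannot be lowered. We do not know whether the coefficient of $II$ can be lowered to the printed value $1$.

The tools for Theorem~\ref{thm:gen} are known. They are the ramp loss argument of Koltchinskii and Panchenko~\cite{kp}, the layer peeling of Golowich et al.~\cite{grs}, a hyperbolic cosine estimate as in Pinelis~\cite{pinelis}, and Maurer's lower-tail argument for nonnegative variables~\cite{maurer}. Eshima et al.~\cite{eshima} give general one-sided uniform risk bounds under a second moment condition.

\section{Discussion}
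The proof of Theorem~\ref{thm:main} is simpler than the earlier route in two respects.

First, exact and approximate minimizers are handled together, since part~(1) is the case $\alpha=1$ of Eq.~\eqref{eq:ratio}. For part~(1) alone, an adaptation of the lemma of Nacson et al. would be about as short. It would leave part~(2) to a second argument, which here disappears.

Second, no quotient of separate estimates has to be analyzed, and $\lambda$ does not have to be tuned. The coefficient $\lambda$ cancels from the bound on the norm. Its only remaining task is to make the margin large, and any bound tending to infinity suffices for that.

Like the original statement, Theorem~\ref{thm:main} concerns points with a nearly optimal objective value. It does not assert that gradient descent reaches them, or that particular weights reach them sooner.

\section{Conclusion}
This study proves the weighted multi-class margin theorem by cancelling the losses, rather than the penalties, in a comparison with the max-margin solution. One inequality yields the limit, the guarantee for approximate minimizers, and the rate. The accompanying generalization bound is false as printed. It holds, with larger absolute constants, once the sampling distribution is specified and the confidence term is scaled by $\sqrt D$.

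\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Put $\kappa=b/(2n)$ and $K=\log(4nBC/b)>0$, so that $2BC=\kappa e^K$. For any $\bt$, let $u=\max\{m(\bt),0\}$. Every sample has loss at most $Ce^{-m(\bt)}$, and a sample of smallest margin has loss at least $\log(1+e^{-u})\ge e^{-u}/2$. Hence
\[
\kappa e^{-u}\le\cL(\bt)\le BCe^{-m(\bt)}.
\]
Now let $\bt$ be an $\alpha$-approximate minimizer with $\alpha\le2$. Compare it with $(t/\gamma^*)^{1/a}\bt^*$, which has margin $t$. This gives
\begin{equation}\label{eq:key}
\kappa e^{-u}+\lambda\|\bt\|^r\ \le\ \kappa e^{K-t}+\alpha\lambda\,(t/\gamma^*)^{r/a}\qquad\text{for every }t>0.
\end{equation}

Take $t=\log(1/\lambda)$. The right side tends to $0$ as $\lambda\to0$. Thus $u\to\infty$, uniformly in $\bt$ and $\alpha$, at a speed that depends only on $r,a,\gamma^*,n,b,B,C$. In particular, $m(\bt)=u>0$ and $\bt\ne0$ for small $\lambda$.

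Take $t=u+K$. The exponential terms cancel, leaving $\|\bt\|^a\le\alpha^{a/r}(u+K)/\gamma^*$. Therefore, for small $\lambda$,
\[
\gamma^*\ \ge\ \bar\gamma(\bt)=\frac{u}{\|\bt\|^a}\ \ge\ \frac{\gamma^*}{\alpha^{a/r}}\cdot\frac{u}{u+K}.
\]
The last factor tends to $1$ uniformly. This proves part~(2), and the case $\alpha=1$ proves part~(1). \qed

\subsection{Proof of Proposition~\ref{prop:rate}}
(1) The stated value is $\lambda_0=\frac\kappa2e^{-K}(\gamma^*/(2K))^{r/a}$. For $\lambda\le\lambda_0$ and $t=2K$, Eq.~\eqref{eq:key} gives $e^{-u}\le2e^{-K}$. Since $K\ge\log8$, we get $u\ge K-\log2\ge2K/3$. Hence $u/(u+K)\ge2/5$ in Eq.~\eqref{eq:ratio}.

(2) With $t=\log(1/\lambda)$ and $\alpha=1$, Eq.~\eqref{eq:key} gives
\[
e^{-u}\le e^{K-t}\Big(1+\frac{(t/\gamma^*)^{r/a}}{2BC}\Big).
\]
Thus $u+K\ge t-O(\log t)$, with a constant independent of $b$. Since $K=o(t)$, eventually $u>0$. Eq.~\eqref{eq:ratio} then bounds the gap by $\gamma^*K/(u+K)\le(1+o(1))\gamma^*K/t$.

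(3) Take $n=C=d=2$, the $\ell_1$ norm, $r=1$, and $\bw=(1,b)$ with $b<1$. Give sample $i$ the correct logit $\theta_i$ and the other logit $0$. Then $\gamma^*=1/2$ and
\[
\cL_\lambda(\bt)=\sum_{i=1}^2\Big(\frac{w_i}{2}\log(1+e^{-\theta_i})+\lambda|\theta_i|\Big).
\]
When $b>4\lambda$, the minimizer is $\theta_i=\log(w_i/(2\lambda)-1)>0$, and $\gamma_\lambda=\theta_2/(\theta_1+\theta_2)$. For fixed $b$, this gives $\gamma^*-\gamma_\lambda\sim\log(1/b)/(4\log(1/\lambda))$. For $b=\lambda^\nu$, it gives $\gamma_\lambda\to(1-\nu)/(2-\nu)<1/2$. \qed

\subsection{Two Examples on the Statement of Theorem~\ref{thm:main}}\label{sec:hyp}
\subsubsection{Separability.}
Let $d=1$, $r=2$, and $(f_1,f_2)=(\theta,0)$ on two samples with labels $(1,2)$ and weights $(2,1)$. Then $m(\theta)=-|\theta|$ and $\gamma^*=0$. Since $\cL_\lambda'(0)=-1/4$, the minimizer is nonzero. Its normalized margin is $-1$ for every $\lambda$, so both parts of the theorem fail.

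\subsubsection{Number of Classes.}
Take one sample with label $1$ and weight $1$, the Euclidean norm on $\mathbb{R}^2$, and $r=2$. Let $f_1=0$, $f_2=-\theta_1$, and $f_j=-\theta_2$ for $3\le j\le C$. Then $\gamma^*=1/\sqrt2$ for all $C\ge3$. At the minimizer, with $S=1+e^{-\theta_1}+(C-2)e^{-\theta_2}$,
\[
2\lambda\theta_1=e^{-\theta_1}/S,\qquad 2\lambda\theta_2=(C-2)e^{-\theta_2}/S.
\]
Both coordinates lie in $(0,1/(2\lambda))$, so $\gamma_\lambda\le\theta_1/\theta_2\le e^{1/(2\lambda)}/(C-2)$. Hence no single $\lambda$ works for all $C$.

\subsection{Proof of Proposition~\ref{prop:false}}\label{sec:false}
Let $x\in\{-1,1\}$ and $y=1$, with $P_t(x=-1)=1/2$ and $P_s(x=-1)=p$. Then $D=1/(4p(1-p))$. Take $q=2$, $\phi(z)=z$, $\bW_1=\bW_2=1/\sqrt2$, and $\gamma=1/4$. Thus $f(x)=x/2$ and $\hat\cL(f)=1/2$.

The term $I$ is an average of independent copies of $\mathbf{1}(x=-1)/(2p)$. This variable has mean $1/2$ and variance $\tau^2=(1-p)/(4p)=(1-p)^2D$. Put $\delta=e^{-s^2}$ with $s>0$, and let $N$ be standard normal. By the central limit theorem, the probability in the proposition converges as $n\to\infty$ to $\mathbb{P}(\tau N>c_0+c_1s)$. As $s\to\infty$, this limit equals
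\[
\exp\Big(-\Big(\frac{c_1^2}{2\tau^2}+o(1)\Big)s^2\Big).
\]
Since $c_1^2<2\tau^2$, it exceeds $\delta$ for large $s$. \qed

To see that the sampling distribution matters, keep this network and let $P_s=P_t$ be uniform. Take $w(-1)=3$ and $w(1)=1$, so that $\rho(-1)=2/3$. For samples from $P_s$, we have $I\to1/3<\hat\cL(f)$ almost surely, while the other terms in Eq.~\eqref{eq:printed} tend to zero.

\subsection{Proof of Theorem~\ref{thm:gen}}
Let $\sigma_i$ be independent uniform signs. We use the contraction inequality~\cite[Eq.~(4.20)]{lt}. It states that if $A\subset\mathbb{R}^n$ is bounded, $G$ is convex and increasing, and each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0)=0$, then
\[
\E\,G\Big(\sup_{z\in A}\sum_i\sigma_i\varphi_i(z_i)\Big)\le\E\,G\Big(\sup_{z\in A}\sum_i\sigma_iz_i\Big).
\]
Put $\psi(z)=\min\{1,\max\{0,1-z/\gamma\}\}$, $g_f(\bx,y)=\rho(\bx)\psi(yf(\bx))$, $\rho_i=\rho(\bx_i)$, and
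\[
Z=\sup_{f\in\mathcal F}\Big(n\,\E g_f-\sum_{i=1}^n g_f(\bx_i,y_i)\Big).
\]
This supremum is measurable by continuity in the parameters, and $-\sum_i\rho_i\le Z\le n$. Since $\mathbf{1}(z\le0)\le\psi(z)\le\mathbf{1}(z<\gamma)$, every $f\in\mathcal F$ satisfies $\hat\cL(f)\le I+Z/n$.

\subsubsection{Deviation of $Z$.}
Let $Z_i$ be the same supremum with the term $g_f(\bx_i,y_i)$ omitted. It does not depend on sample $i$, and $0\le Z_i-Z\le\rho_i$. Let $\E_i$ denote expectation given the first $i$ samples, and put $U_i=\E_i[Z_i-Z]\in[0,\rho_i]$. Then
\[
\E_iZ-\E_{i-1}Z=\E_{i-1}U_i-U_i.
\]
For $s>0$, the inequality $e^{-z}\le1-z+z^2/2$ on $z\ge0$ gives
\[
\E_{i-1}e^{-sU_i}\le\exp(-s\,\E_{i-1}U_i+s^2D/2).
\]
Iterating, $\E e^{s(Z-\E Z)}\le e^{ns^2D/2}$. By Markov's inequality with the best $s$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
Z\le\E Z+\sqrt{2nD\log(1/\delta)}.
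\end{equation}

\subsubsection{Mean of $Z$.}
Put $\bv_i=\rho_i\bx_i$, so that $f(\bv_i)=\rho_if(\bx_i)$. Symmetrize, and apply contraction with $\varphi_i(z)=\gamma\rho_i(\psi(y_iz/\rho_i)-1)$, or with $\varphi_i=0$ if $\rho_i=0$. This gives
\begin{equation}\label{eq:sym}
\E Z\le2\,\E\sup_f\sum_i\sigma_ig_f(\bx_i,y_i)\le\frac2\gamma\,\E\sup_f\sum_i\sigma_if(\bv_i).
\end{equation}
Fix the sample, and let $V=\sum_i\|\bv_i\|^2$. Define $h_0(\bv)=\bv$ and $h_k(\bv)=\phi(\bW_kh_{k-1}(\bv))$. Let $S_k$ be the supremum of $\|\sum_i\sigma_ih_k(\bv_i)\|$ over matrices that each have Frobenius norm at most one. On $\mathcal F$, the AM--GM inequality gives $\prod_k\|\bW_k\|_F\le q^{-q/2}$. By homogeneity, the last supremum in Eq.~\eqref{eq:sym} is therefore at most $q^{-q/2}S_{q-1}$.

The squared row norms of $\bW_k$ sum to at most one. Factoring the row norms out of $\phi$ shows that
\[
S_k\le\sup_{\|\bu\|=1,\;h_{k-1}}\Big|\sum_i\sigma_i\phi(\bu^\top h_{k-1}(\bv_i))\Big|.
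\]
The bound $e^{|z|}\le e^z+e^{-z}$, the symmetry of the signs, and contraction now give $\E_\sigma e^{sS_k}\le2\,\E_\sigma e^{sS_{k-1}}$ for $s>0$.

For $S_0$, note that $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$. Together with $|\bu^\top\bv|\le\|\bu\|\|\bv\|$, this gives, for all vectors $\bu$ and $\bv$,
\begin{align*}
\cosh\|\bu+\bv\|+\cosh\|\bu-\bv\|
&\le\cosh(\|\bu\|+\|\bv\|)+\cosh(\|\bu\|-\|\bv\|)\\
&=2\cosh\|\bu\|\cosh\|\bv\|.
\end{align*}
By induction, $\E_\sigma\cosh(sS_0)\le\prod_i\cosh(s\|\bv_i\|)\le e^{s^2V/2}$. Hence $\E_\sigma e^{sS_{q-1}}\le2^qe^{s^2V/2}$. Jensen's inequality with the best $s$ yields $\E_\sigma S_{q-1}\le\sqrt{2qV\log2}$.

Since $\E V\le nL^2D$, Eq.~\eqref{eq:sym} gives $\E Z/n\le\sqrt{8\log2}\cdot II$. With Eq.~\eqref{eq:dev}, this proves part~(1).

\subsubsection{Uniformity in $\gamma$.}
Apply part~(1) with $\gamma_j=2^{1-j}L$ and $\delta_j=\delta/(2j^2)$ for all $j\ge1$. The failure probabilities sum to less than $\delta$. Given $\gamma\le2L$, take $j=\lfloor\log_2(4L/\gamma)\rfloor$, so that $\gamma_j<\gamma\le2\gamma_j$. The term $I$ at $\gamma_j$ is at most its value at $\gamma$, and the term $II$ is at most twice its value at $\gamma$. Finally, $2\sqrt{8\log2}<5$ and
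\[
\sqrt{2\log(1/\delta_j)}\le2\sqrt{\log j}+\sqrt{2\log(2/\delta)}\le2\sqrt n\,\epsilon(\gamma,n,\delta/2).
\]
This proves part~(2). \qed

\end{document}
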